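\documentclass[runningheads]{llncs}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb}

\title{Participatory Funding Coordination:\\ Exact Individual Rationality in an Approximate Core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In participatory funding coordination, agents spend their own budgets on indivisible projects, and an agent's utility is the total cost of the funded projects she approves. Aziz and Ganguly showed that some outcome is implementable, individually rational, and Pareto optimal among implementable outcomes. We show that these axioms can be kept exactly while adding an approximate core guarantee against all coalitions. Let $b_i$ be the budget of agent $i$, and let $L_i$ be the cost of her most expensive approved project. No coalition can raise the utility of every member $i$ by $\kappa_iL_i$. Here $\kappa_i=1$ if $i$ cannot afford any approved project alone, and $\kappa_i=O(\log(2+b_i/L_i))$ otherwise. The recent core-up-to-one theorem does not provide individual rationality. We also show that, under individual rationality, an allowance below one project is impossible for agents of the second kind. Our result is existential, and we leave open whether the logarithm is needed.
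\end{abstract}

\section{Introduction}

Suppose that a platform collects pledges from many small donors and a few foundations, and decides which charitable projects to fund. A donor expects her money to go only to causes she supports. A foundation also expects to do at least as well as it would by funding projects alone. Finally, no group of participants should gain much by leaving the platform together.

\citet{AG21} introduced the Participatory Funding Coordination (PFC) model for such situations. Their main compatibility result meets the first two expectations: some outcome is implementable (IMP), individually rational (IR), and Pareto optimal among implementable outcomes (PO-IMP). They formalise the third expectation as core stability, but none of their rules satisfies it. Indeed, the core can be empty \citep{Maly23}.

\citet{Sko26} recently proved that the core \emph{up to one project} is never empty. Such an outcome, however, may leave a foundation worse off than it would be alone. Repairing this afterwards is not a small change. The foundation may have to abandon all the projects it was paying for, and other agents may depend on them.

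\paragraph{Contributions.}
We strengthen the result of Aziz and Ganguly by adding an approximate core guarantee, without relaxing any of their axioms (Theorem~\ref{thm:main}). An agent's allowance is measured in units of her most expensive approved project. It is one unit if she cannot afford any approved project alone. Otherwise it is a constant plus a term logarithmic in the number of units her budget buys. It does not depend on the number of agents or projects, or on the total budget. To our knowledge, no earlier result combines exact IR with an additive core guarantee of this kind, even without IMP.

We also examine how small the allowance can be for agents who can fund a project alone (Proposition~\ref{prop:lower}). It cannot be below one. A constant below four would improve the best known bound on undominated committees in ranked elections.

The proof builds on harmonic entropy \citep{BGP26,Sko26}. We let an agent withdraw from the joint funding in return for a fixed score. The new work lies in two arguments that change many projects at once. One shows that those who stay can be made individually rational. The other shows that those who withdraw cannot help a coalition to block.

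\section{Related Work}

Implementability comes from donor coordination with divisible projects \citep{Bra20}. \citet{AGPSV22} study indivisible projects with quasi-linear utilities. When budgets are equal, PFC instances are participatory budgeting instances with cost utilities.

\citet{FMS18} study additive approximations of the core for indivisible public goods. \citet{BGP26} introduced harmonic entropy and used it to prove that approval-based committee elections have a non-empty core. The closest work to ours is that of \citet{Sko26}, who extended the method to arbitrary costs and additive utilities, with equal budgets. The function $F$ below is a reparametrisation of his weighted harmonic entropy. The cost penalty, the tie-breaking, and parts (a) and (b) of Proposition~\ref{prop:score} follow his paper. He does not state IMP, but our proof of it adapts his deletion argument. So the case in which nobody can afford an approved project alone is a modest extension of his theorem. Our contribution is the general case.

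Full justified representation (FJR) implies IR, and it can be combined with payments by supporters only \citep{PPS21}. It restricts only those deviations in which all members pass a common utility level. \citet{NT26} obtain FJR up to one project, with such payments, in polynomial time. Another line of work shrinks the budget of the deviating coalition by a constant factor, which is $32$ in \citet{JMW20} and $6.24$ in \citet{SN26}. In our theorem, coalitions are arbitrary and use their whole budget.

\section{Participatory Funding Coordination}

An instance has a finite set $N$ of agents and a finite set $C$ of projects. Project $c$ costs $w(c)>0$. Agent $i$ has a budget $b_i>0$ and approves a non-empty set $A_i\subseteq C$. We extend $w$ and $b$ additively to sets. An \emph{outcome} $(S,x)$ consists of a set $S\subseteq C$ and charges $0\le x_i\le b_i$ with $\sum_i x_i=w(S)$. The utility of agent $i$ is $u_i(S)=w(S\cap A_i)$. We write
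\[
\beta_i=\max\{w(R):R\subseteq A_i,\ w(R)\le b_i\},\qquad L_i=\max_{c\in A_i}w(c).
\]
Agent $i$ is \emph{large} if $\beta_i>0$, and \emph{small} otherwise.

\section{Axiom design}

We use the following axioms of \citet{AG21}.
\begin{itemize}
\item \textbf{Minimal Return (MR)}: $u_i(S)\ge x_i$ for all $i$.
\item \textbf{Implementability (IMP)}: the charges can be split among the projects of $S$ so that each project receives its cost and agents pay only for projects they approve.
\item \textbf{Individual Rationality (IR)}: $u_i(S)\ge\beta_i$ for all $i$.
\item \textbf{PO-X}: no outcome satisfying X Pareto dominates $(S,x)$.
\end{itemize}
We add a relaxation of their core axiom. Let $\kappa=(\kappa_i)_{i\in N}$ be positive.
\begin{itemize}
\item \textbf{$\kappa$-CORE}: there are no non-empty $N'\subseteq N$ and $T\subseteq C$ such that $w(T)\le b(N')$ and $u_i(T)\ge u_i(S)+\kappa_iL_i$ for all $i\in N'$.
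\end{itemize}
We say that such a pair $(N',T)$ \emph{blocks} $S$. If every $\kappa_i$ is $1$, this is the core up to one project of \citet{Sko26}.

\section{Axioms: Compatibility and Logical Relations}

Neither of the two known existence results implies the other.

\begin{example}
Agents 1 and 2 have integer budget $k$, and agent 3 has budget $1/2$. All projects cost $1$. There are $k$ projects approved by $\{1,3\}$, another $k$ approved by $\{2,3\}$, and $2k$ approved by $\{1,2\}$. Funding the first two groups satisfies IMP, IR and PO-IMP. Yet agents 1 and 2 can each gain $k$ projects by leaving together.

In the other direction, let agent 1 have budget $4$ and approve two projects of costs $3$ and $4$. Agent 2 has budget $1/2$ and approves only the cheaper one. Funding the cheaper project satisfies IMP, PO-IMP and the core up to one project, but not IR.
\end{example}

\begin{theorem}\label{thm:main}
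Let
\[
\kappa_i=\begin{cases}1&\text{if $i$ is small},\\ 203+200\ln(1+b_i/L_i)&\text{if $i$ is large}.\end{cases}
\]
Every PFC instance has an outcome that satisfies IMP, IR, PO-IMP and $\kappa$-CORE. It also has an outcome that satisfies MR, IR, PO-MR and $\kappa$-CORE.
\end{theorem}

Deleting $\kappa$-CORE from the statement gives the two existence results of Aziz and Ganguly. The constants are not optimised. Note that a large agent either receives all her approved projects or has utility above $b_i-L_i$. In the latter case her allowance is a vanishing fraction of her utility as $b_i/L_i$ grows.

We prove the theorem in Section~\ref{sec:rule}. First we explain why large agents are the difficult case. In an election with strict rankings, a set $W$ of candidates is \emph{$\alpha$-undominated} if no other candidate is preferred to all members of $W$ by more than an $\alpha$ fraction of the voters.

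\begin{proposition}\label{prop:lower}
Let $K,K'>0$. Suppose that every PFC instance has an IR outcome in the $\kappa$-CORE, where $\kappa_i=K$ for large agents and $\kappa_i=K'$ for small agents. Then for every $k\ge1$, every election has a $\frac{\lfloor K\rfloor+1}{k+1}$-undominated set of size at most $k$. In particular, $K\ge1$.
\end{proposition}

\begin{proof}
Take an election with $p$ candidates, and replicate the voters until there are more than $k+1$ of them. Let $J=\lfloor K\rfloor+1$, $g=k+\lceil K'\rceil$ and $q=g^p$, and let $\delta>0$ be sufficiently small.

For each candidate $z$, create a \emph{pool} of $q+J$ projects of cost $1$, and a \emph{patron} with budget $q+\delta$. The patron approves the pool and $q$ private projects of cost $1+\delta/q$. The voters share a total budget of $(k+1)(1-2\delta)$ equally, so they are small. A voter who ranks $z$ in position $j$ from the bottom approves the first $g^j$ projects in the pool of $z$.

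Let $S$ be IR and in the $\kappa$-CORE, and let $W$ consist of the candidates whose pools meet $S$. The patrons' approval sets partition the projects, and each patron has utility at least $q+\delta$. If $z\in W$, its patron needs at least $q+1$ projects to reach this utility. Hence $|W|(1-\delta)\le(k+1)(1-2\delta)$, and so $|W|\le k$.

Suppose that more than a $J/(k+1)$ fraction of the voters prefer some $z\notin W$ to all of $W$. For small $\delta$ they own at least $J$, so they and the patron of $z$ can buy the whole pool of $z$. The patron gains $J-\delta\ge K(1+\delta/q)$. A voter who ranks $z$ in position $j$ gains at least $g^j-kg^{j-1}\ge K'$. This contradicts $\kappa$-CORE.

For $K<1$ and $k=1$, the conclusion fails in the Condorcet cycle with three voters. \qed
\end{proof}

The best known general bound for undominated sets of size $k$ is about $4.91/k$ \citep{NSL25,CN26}. Any constant $K<4$ would improve it.

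\section{An Aggregation Rule}\label{sec:rule}

\subsection{Scores}

Fix an agent and drop her index. A \emph{curve} is a function $h$ on $[0,\infty)$ with $h(0)=0$ that is the minimum of finitely many functions $r\mapsto a+nr$ with $a,n\ge0$. Sums of curves are curves. One may think of $h(r)$ as the agent's spending when she pays at most $r$ per unit of utility.

For $t>0$, let $f_h(t)$ be the unique $r>0$ with $h(r)+rt=b$. It is the maximum of $(b-a)/(n+t)$ over the pieces with $a<b$. Hence $f_h$ is decreasing and convex, and tends to $0$. Define
\[
F(h)=\sum_{\ell\ge1}\Big(\frac b\ell-Lf_h(\ell L)\Big),\qquad
G(n)=F(r\mapsto nr)=\sum_{\ell\ge1}\Big(\frac b\ell-\frac{bL}{n+\ell L}\Big).
\]
If $h(r)\le nr$, each term of $F(h)$ lies between $0$ and the corresponding term of $G(n)$. Thus the series converges and $F(h)\le G(n)$. The definition also gives
\begin{equation}\label{eq:mon}
\tilde h\ge h\ \text{ on }[0,f_h(L)]\quad\Longrightarrow\quad F(\tilde h)\ge F(h).
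\end{equation}
The inequality is strict if $\tilde h>h$ at $f_h(L)$. It is an equality if the curves agree on this interval.

\begin{proposition}\label{prop:score}
Let $h$ be a curve and $0<\omega\le L$. For $z\ge0$, put $h_z(r)=h(r)+\min\{z,r\omega\}$ and $g(z)=F(h_z)-F(h)$.
\begin{enumerate}
\item[(a)] If $z\le\omega f_h(L)$, then $g(z)\ge z$.
\item[(b)] If $\tilde h$ is a curve with $\tilde h(r)\le h(r)+r\omega$ for all $r$, then $F(\tilde h)-F(h)\le\omega f_h(\omega)$.
\item[(c)] If $0<y\le z$, then $g(y)/y-g(z)/z\le2\ln(z/y)$.
\end{enumerate}
\end{proposition}

The function $G$ is increasing and strictly concave. It satisfies $G'(n)\ge b/(n+L)$ and $G(n)-n\to-\infty$. Let
\[
\Psi(n)=\max_{d\ge0}\big(G(n+d)-d\big).
\]
Then $\Psi$ is concave and strictly increasing, with $\Psi'=\min\{1,G'\}$. A maximising $d$ has $G'(n+d)\le1$, and therefore
\begin{equation}\label{eq:d}
b/(n+d+L)\le1.
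\end{equation}
For a large agent we set
\[
\mu=2L\big(1+\ln(1+b/L)\big),\qquad m=\min\{b,\mu\},\qquad P=100\mu+L,
\]
so that $\kappa L=P+2L$. For a small agent we set $P=0$.

\begin{proposition}\label{prop:const}
Consider a large agent and $t\ge b+100\mu$. There is $\eta>0$ such that $\lambda=(b+\eta)/t$ satisfies
\[
\lambda t\le\Psi(t)-\Psi(m)\qquad\text{and}\qquad\eta^2>2\lambda m(t-b).
\]
Consequently $\lambda<1$, and $\Psi(n)-\Psi(m)\ge\lambda(n-m)$ for all $n\in[m,t]$.
\end{proposition}

Both propositions are proved in the appendix.

\subsection{The objective}

A \emph{configuration} consists of the following data.
\begin{itemize}
\item A set $S$ of projects, and a set $I$ of \emph{active} agents that contains all small agents.
\item For $i\in I$ and $c\in S\cap A_i$, an \emph{offer} $y_{ic}\ge0$ and a \emph{credit} $v_{ic}\in[0,w(c)]$. We require $\sum_iy_{ic}\le w(c)$ for each $c$, and $\sum_cv_{ic}\le P_i$ for each $i$.
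\item For each large $i\in I$, a \emph{saving} $d_i\ge0$.
\end{itemize}
All other offers, credits and savings are zero. Credits let a large agent count a limited amount of utility from projects that others pay for. Savings represent money that she will later spend alone. For $i\in I$, put
\[
\varphi_{ic}(r)=\min\{y_{ic}+rv_{ic},\,rw(c)\},\qquad h_i(r)=rd_i+\sum_{c\in S\cap A_i}\varphi_{ic}(r),
\]
and write $f_i$ for $f_{h_i}$. The objective is
\[
\Phi=\sum_{i\in I}\big(F_i(h_i)-d_i\big)+\sum_{i\notin I}\Psi_i(m_i)-w(S).
\]
We call the summand belonging to an agent her \emph{score}. For an active agent,
\begin{equation}\label{eq:upper}
F_i(h_i)-d_i\le G_i(u_i(S)+d_i)-d_i\le\Psi_i(u_i(S)).
\end{equation}
The middle expression tends to $-\infty$ with $d_i$, so we may restrict to bounded savings. The series then converge uniformly, so $\Phi$ is continuous for fixed $S$ and $I$, and it attains a maximum. A configuration is \emph{optimal} if it maximises $\Phi$ and, subject to that, $w(S)$.

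The rule takes an optimal configuration, derives charges from it, and then lets the agents spend their remaining money.

\subsection{Implementability}

\begin{proposition}\label{prop:bids}
There are an optimal configuration and numbers $r_i\ge f_i(L_i)$, for $i\in I$, such that the \emph{bids} $a_{ic}=\varphi_{ic}(r_i)$ satisfy
\[
a_{ic}\ge y_{ic},\qquad\sum_{i}a_{ic}\ge w(c)\quad(c\in S),\qquad\sum_{c}a_{ic}\le b_i-d_i\quad(i\in I).
\]
\end{proposition}

\begin{proof}
Take an optimal configuration and start with $r_i=f_i(L_i)$. Lower every offer that exceeds $r_i(w(c)-v_{ic})$ to that value. This does not change $h_i$ on $[0,r_i]$, so it does not change $\Phi$.

Call $c\in S$ \emph{open} if $\sum_iy_{ic}<w(c)$. Every active supporter $i$ of an open project $c$ has
\begin{equation}\label{eq:open}
y_{ic}=r_i(w(c)-v_{ic}).
\end{equation}
Otherwise a slightly larger offer would increase $\Phi$, by \eqref{eq:mon}.

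Now take the active agents in turn. Agent $i$ raises $r_i$ continuously, and raises her offers so that \eqref{eq:open} holds for each approved project as long as it is open. She stops when $h_i(r_i)=b_i$ or when she approves no open project. She does stop, since $h_i(r_i)\ge r_iw(c)$ while she approves an open project $c$. Her curve is unchanged on $[0,f_i(L_i)]$, so the configuration stays optimal. At the end, $h_i(r_i)\le b_i$ and $a_{ic}=y_{ic}+r_iv_{ic}\ge y_{ic}$.

The bids clearly cover every project that is not open. Suppose that $c$ is still open. Each active supporter $i$ has $h_i(r_i)=b_i$ and $a_{ic}=r_iw(c)$. Her curve $h^-=h_i-\varphi_{ic}$ after the deletion of $c$ therefore has $f_{h^-}(w(c))=r_i$. By Proposition~\ref{prop:score}(b), the deletion lowers her score by at most $a_{ic}$. It saves $w(c)$, so optimality gives $\sum_ia_{ic}\ge w(c)$.

If $d_i=0$, the last claim is just $h_i(r_i)\le b_i$. Otherwise let $r^*\ge r_i$ solve $h_i(r^*)=b_i$. Lowering $d_i$ by $\delta=\min\{d_i,L_i\}$ lowers $F_i$ by at most $\delta r^*$, again by part (b). Optimality gives $r^*\ge1$. Hence
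\[
\sum_ca_{ic}\le\sum_c\varphi_{ic}(r^*)=b_i-r^*d_i\le b_i-d_i.\tag*{\qed}
\]
\end{proof}

We fix this configuration from now on. Let $\bar a_{ic}=\min\{a_{ic},w(c)\}$, so that still $\sum_i\bar a_{ic}\ge w(c)$. Divide the cost of each $c\in S$ among its active supporters in proportion to $\bar a_{ic}$. The resulting outcome $(S,x)$ is IMP. It has $x_i\le b_i-d_i$ for active agents and $x_i=0$ for inactive agents.

\subsection{Individual rationality}

We show that an active agent who falls short of $\beta_i$ receives at least $L_i$ more than she pays. If she did not, she could become inactive, and most of her projects could be dropped at little loss to the others.

\begin{proposition}\label{prop:exit}
If $i\in I$ and $u_i(S)<\beta_i$, then $x_i\le u_i(S)-L_i$.
\end{proposition}

\begin{proof}
Agent $i$ is large. Write $u=u_i(S)<b_i$, and suppose that $s=u-x_i<L_i$. Make $i$ inactive. By \eqref{eq:upper}, this changes $\Phi$ by at least $\Psi_i(m_i)-\Psi_i(u)$. If $u<m_i$, this is a contradiction. So $m_i\le u<b_i$, which means that $m_i=\mu_i$. Since $\Psi_i'\le1$, the change is at least $\mu_i-u$.

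For $c\in S\cap A_i$, let $\pi_c=\sum_{j\ne i}\bar a_{jc}/w(c)$, and let $s_c$ be the amount that agents other than $i$ pay for $c$. Then $\sum_cs_c=s$. Since $\bar a_{ic}\le w(c)$, we have $s_c\ge w(c)\pi_c/(1+\pi_c)$. Define
\[
\tau_c(\xi)=2\xi\big(1+\ln(w(c)/\xi)\big),\qquad\tau_c(0)=0.
\]
This function is increasing on $[0,w(c)]$. We will treat the projects $c\in S\cap A_i$ one at a time, each time changing $\Phi$ by at least $w(c)-\tau_c(s_c)$.

As a preparation, for all such $c$ with $\pi_c<1$ and all active $j\neq i$, replace $(y_{jc},v_{jc})$ by $(a_{jc},0)$. The offers for $c$ now sum to $\pi_cw(c)$, so the configuration is valid. On $[0,r_j]$ we have $\min\{a_{jc},rw(c)\}\ge\varphi_{jc}(r)$. Hence no score decreases, by \eqref{eq:mon}.

If $\pi_c\ge1$, leave $c$ as it is. This suffices because $\tau_c(s_c)\ge\tau_c(w(c)/2)\ge w(c)$. If $\pi_c=0$, delete $c$ and gain $w(c)$.

Now let $0<\pi=\pi_c<1$. With probability $\pi$, keep $c$ and multiply its offers by $1/\pi$. Otherwise delete it. Apply Proposition~\ref{prop:score}(c) to the current curve of agent $j$ without $c$. Her expected loss is
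\[
g(a_{jc})-\pi g(a_{jc}/\pi)\le2a_{jc}\ln(1/\pi).
\]
The expected saving is $(1-\pi)w(c)$. So one of the two options changes $\Phi$ by at least $w(c)-w(c)\pi(1+2\ln(1/\pi))$. This is enough, because
\[
w(c)\pi\big(1+2\ln(1/\pi)\big)\le\tau_c\Big(\frac{w(c)\pi}{1+\pi}\Big)\le\tau_c(s_c).
\]
Here the first inequality rearranges to $\pi+2\pi\ln(1/\pi)\le1+2\ln(1+\pi)$. That holds since $\pi\le2\ln(1+\pi)$ and $2\pi\ln(1/\pi)<1$.

Finally, Jensen's inequality and $s<L_i<u<b_i$ give
\[
\sum_c\tau_c(s_c)\le2s\big(1+\ln(u/s)\big)\le2L_i\big(1+\ln(u/L_i)\big)<\mu_i,
\]
where the second expression is $0$ if $s=0$. The total change of $\Phi$ is at least $(\mu_i-u)+u-\sum_c\tau_c(s_c)>0$, a contradiction. \qed
\end{proof}

We now complete the outcome. Take the agents in turn. Agent $i$ fixes a set $R_i\subseteq A_i$ of cost $\beta_i$. While her utility is below $\beta_i$, she buys an unfunded project of $R_i$ herself. An inactive agent can afford this because $\beta_i\le b_i$. An active agent who buys anything spends less than $\beta_i-u_i(S)+L_i$, which is at most $b_i-x_i$ by Proposition~\ref{prop:exit}. Afterwards, agent $i$ buys further unfunded approved projects for as long as she can afford one.

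Let $S^*\supseteq S$ be the final set. With the accumulated charges it satisfies IMP and IR. An agent who approves a project outside $S^*$ has less than $L_i$ left. For such an agent,
\begin{equation}\label{eq:topup}
u_i(S^*)>u_i(S)+(b_i-x_i)-L_i.
\end{equation}

\subsection{Coalitions}

\begin{proposition}\label{prop:core}
The set $S^*$ satisfies $\kappa$-CORE.
\end{proposition}

\begin{proof}
Suppose that $(N',T)$ blocks $S^*$. Put $D=T\setminus S$ and $Q=N'\setminus I$. We will add a random part of $D$ to the configuration and activate some agents of $Q$, so that $\Phi$ increases in expectation.

Every member of $N'$ approves a project outside $S^*$, so \eqref{eq:topup} applies. Using $\kappa_iL_i=P_i+2L_i$ for large agents and $S^*\supseteq S$ for small agents, we obtain
\begin{align}
u_j(D)&\ge u_j(S\setminus T)+P_j+d_j+L_j&&(j\in N'\cap I),\label{eq:act}\\
u_i(D)&\ge b_i+P_i&&(i\in Q).\label{eq:inact}
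\end{align}

\smallskip\noindent\emph{Step 1: the support of the active members.}
For $j\in N'\cap I$, let
\[
t_j=u_j(D),\qquad\rho_j=\Big(b_j-\sum_{c\in S\cap T}y_{jc}\Big)\Big/t_j\ge0.
\]
Suppose that a set $R\subseteq D$ is added to $S$, with any offers. The curve of $j$ is then at most
\[
\sum_{c\in S\cap T}y_{jc}+r\big(P_j+d_j+u_j(S\setminus T)+u_j(R)\big),
\]
provided that her saving and her earlier offers and credits are unchanged. By \eqref{eq:act}, this new curve has
\begin{equation}\label{eq:level}
f_j(L_j)\ge\frac{\rho_jt_j}{t_j+u_j(R)}\ge\rho_j\Big(1-\frac{u_j(R)}{t_j}\Big).
\end{equation}
For $c\in D$, let $q_c$ be the sum of $\rho_j$ over the supporters of $c$ in $N'\cap I$. We claim that $q_c<1$. Otherwise add $c$ with offers $\rho_jw(c)/q_c$ from these agents. By \eqref{eq:level} and Proposition~\ref{prop:score}(a), $\Phi$ does not decrease. Since $w(S)$ increases, this contradicts optimality.

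The definition of $\rho_j$ gives $b(N'\cap I)\le w(S\cap T)+\sum_{c\in D}q_cw(c)$. As $w(T)\le b(N')$, it follows that
\begin{equation}\label{eq:gap}
\sum_{c\in D}(1-q_c)w(c)\le b(Q).
\end{equation}
In particular, $Q\ne\emptyset$.

\smallskip\noindent\emph{Step 2: choosing the agents who may return.}
For $i\in Q$, use \eqref{eq:inact} to choose $B_i\subseteq D\cap A_i$ whose cost $t_i$ satisfies
\[
b_i+100\mu_i\le t_i\le b_i+P_i.
\]
Let $\eta_i$ and $\lambda_i$ be given by Proposition~\ref{prop:const} for $t_i$. For $X\subseteq Q$ and $\theta\in[0,1]$, write $\eta(X)=\sum_{i\in X}\eta_i$ and
\[
\lambda_c(X)=\sum_{i\in X:\,c\in B_i}\lambda_i,\qquad V_\theta(X)=\sum_{c\in D}w(c)\big(\lambda_c(X)+\theta q_c-1\big)^+.
\]
We have $V_\theta(\emptyset)=0$. By \eqref{eq:gap}, $V_1(Q)\ge\sum_{i\in Q}(\lambda_it_i-b_i)=\eta(Q)$.

Fix the least $\theta\in[0,1]$ for which some non-empty $X$ has $V_\theta(X)\ge\eta(X)$, and let $Z$ be an inclusion-minimal such set. If $\theta>0$, then $V_\theta(Z)=\eta(Z)$ by continuity. Put
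\[
q_c'=\theta q_c,\qquad\sigma_c=(\lambda_c(Z)+q'_c-1)^+.
\]
By minimality, every non-empty $X\subseteq Z$ satisfies
\begin{equation}\label{eq:cut}
\eta(X)\le V_\theta(Z)-V_\theta(Z\setminus X)=\sum_{c\in D}w(c)\min\{\sigma_c,\lambda_c(X)\}.
\end{equation}
Consider a network with arcs of capacity $\eta_i$ from a source to each $i\in Z$, of capacity $\lambda_iw(c)$ from $i$ to each $c\in B_i$, and of capacity $\sigma_cw(c)$ from each $c$ to a sink. By \eqref{eq:cut}, every cut has capacity at least $\eta(Z)$. A maximum flow therefore gives numbers $s_{ic}\in[0,\lambda_i]$, equal to zero for $c\notin B_i$, with
\[
\sum_{c\in B_i}s_{ic}w(c)=\eta_i,\qquad s_c:=\sum_{i\in Z}s_{ic}\le\sigma_c.
\]
If $\theta>0$, then $s_c=\sigma_c$ for all $c$, because $V_\theta(Z)=\eta(Z)$. If $\theta=0$, then $q_c'=0$. In both cases,
\begin{equation}\label{eq:q}
\max\{s_c,q'_c\}\le s_c+1-\lambda_i\qquad\text{whenever }s_{ic}>0.
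\end{equation}
If $s_c>0$, then $\lambda_c(Z)-s_c\ge1-q'_c$. So we can choose $p_{ic}\in[0,\lambda_i-s_{ic}]$, for the agents $i\in Z$ with $c\in B_i$, such that $\sum_ip_{ic}=1-q'_c$. In this case let $\gamma_c=s_c/\max\{s_c,q'_c\}$. If $s_c=0$, let $\gamma_c=0$ and $p_{ic}=0$.

\smallskip\noindent\emph{Step 3: adding a random set.}
Let $R$ contain each $c\in D$ independently with probability $\gamma_c$. Add the projects of $R$ in a fixed order, and let $R_{<c}$ denote those added before $c$. Each supporter $j\in N'\cap I$ of $c$ offers
\[
\theta\rho_jw(c)\big(1-u_j(R_{<c})/t_j\big).
\]
The other active agents offer nothing, and no active agent takes new credit. These offers sum to at most $q'_cw(c)$.

By \eqref{eq:level} and Proposition~\ref{prop:score}(a), the score of $j$ rises by at least the sum of her new offers. With all sums over $D\cap A_j$, her expected gain is thus at least
\begin{equation}\label{eq:gainact}
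\theta\rho_j\Big(\sum_c\gamma_cw(c)-\frac1{2t_j}\Big(\sum_c\gamma_cw(c)\Big)^2\Big)
\ge\theta\rho_j\sum_cw(c)\Big(\gamma_c-\frac{\gamma_c^2}2\Big).
\end{equation}
The inequality is Cauchy--Schwarz, using $\sum_cw(c)=t_j$.

For $i\in Z$, put
\[
Y_i=\sum_{c\in R\cap B_i}p_{ic}w(c),\qquad n_i=\min\{w(R\cap B_i),\,Y_i+P_i\}.
\]
Note that $Y_i\le\lambda_it_i-\eta_i=b_i$ and $n_i\le t_i$. If $n_i<m_i$, leave $i$ inactive. Otherwise activate her as follows. For $c\in R\cap B_i$ she offers $p_{ic}w(c)$, and she takes credits $v_{ic}\le(1-p_{ic})w(c)$ that sum to $n_i-Y_i\le P_i$. Her other offers and credits are zero. Her saving $d_i$ attains the maximum in $\Psi_i(n_i)$. The total offers for each project are at most its cost, so the configuration is valid.

An activated agent has $h_i(r)\ge r(n_i+d_i)$ on $[0,1]$. By \eqref{eq:mon} and \eqref{eq:d}, her score is at least $\Psi_i(n_i)$. So by Proposition~\ref{prop:const}, the score of each $i\in Z$ changes by at least $\lambda_i(n_i-m_i)$, whether or not she is activated. Moreover,
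\begin{equation}\label{eq:gainin}
\lambda_in_i\ge\sum_{c\in R\cap B_i}(p_{ic}+s_{ic})w(c).
\end{equation}
If $n_i=w(R\cap B_i)$, this follows from $p_{ic}+s_{ic}\le\lambda_i$. Otherwise it follows from
\[
\lambda_i(Y_i+P_i)\ge Y_i-(1-\lambda_i)b_i+\lambda_i(t_i-b_i)=Y_i+\eta_i.
\]

\smallskip\noindent\emph{Step 4: the expected change.}
Sum \eqref{eq:gainact} over $j$ and the expectation of \eqref{eq:gainin} over $i$, and subtract the expected cost of $R$. Since $\gamma_cq'_c\le s_c$, we get
\begin{align*}
\mathbb E[\Delta\Phi]&\ge\sum_{c\in D}w(c)\Big(q'_c\Big(\gamma_c-\frac{\gamma_c^2}2\Big)+\gamma_c(1-q'_c+s_c)-\gamma_c\Big)-\sum_{i\in Z}\lambda_im_i\\
&\ge\frac12\sum_{c\in D}w(c)\gamma_cs_c-\sum_{i\in Z}\lambda_im_i.
\end{align*}
By \eqref{eq:q}, whenever $s_{ic}>0$ we have
\[
\gamma_c\ge\frac{s_c}{s_c+1-\lambda_i}\ge\frac{s_{ic}}{s_{ic}+1-\lambda_i}.
\]
The function $s\mapsto s^2/(s+1-\lambda_i)$ is convex, and the cost-weighted mean of $s_{ic}$ over $B_i$ is $\eta_i/t_i$. Hence
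\[
\sum_{c\in B_i}w(c)\gamma_cs_{ic}\ge\frac{\eta_i^2}{\eta_i+(1-\lambda_i)t_i}=\frac{\eta_i^2}{t_i-b_i}>2\lambda_im_i,
\]
where the last step is Proposition~\ref{prop:const}. Summing over $i\in Z$ gives $\mathbb E[\Delta\Phi]>0$. This contradicts optimality. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The completed outcome satisfies IMP, IR and $\kappa$-CORE, and hence also MR. Both IR and $\kappa$-CORE survive any Pareto improvement. There are finitely many sets of projects, so repeated Pareto improvements among IMP outcomes end at a PO-IMP outcome. The same argument among MR outcomes gives the second statement. \qed
\end{proof}

\section{Conclusions}

In the PFC model, the axioms IMP, IR and PO-IMP can be met exactly together with an additive approximation of the core. The allowance is one project for small agents and logarithmic for large agents.

The main open question is whether a constant allowance suffices for large agents. Proposition~\ref{prop:lower} shows that it must be at least one, and that a small constant would have consequences for ranked elections. It is also natural to ask whether IR can be strengthened to exact FJR in Theorem~\ref{thm:main}. We have not addressed computation. Finding an IR outcome is already NP-hard for one agent \citep{AG21}.

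\appendix
\section{Remaining Proofs}

Both propositions are invariant under a change of the monetary unit, so we take $L=1$.

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:score}.}
Write $f=f_h$.

(a) Let $\alpha=z/f(1)\le\omega\le1$. For $r\le f(1)$ we have $h_z(r)\ge h(r)+r\alpha$. Hence $f_{h_z}(\ell)\le f(\ell+\alpha)$ for every $\ell\ge1$. By convexity,
\[
f(\ell)-f(\ell+\alpha)\ge\alpha\big(f(\ell)-f(\ell+1)\big).
\]
Summing over $\ell$ gives $g(z)\ge\alpha f(1)=z$.

(b) We have $f_{\tilde h}(\ell)\ge f(\ell+\omega)$. By convexity,
\begin{equation}\label{eq:conv}
f(\ell)-f(\ell+\omega)\le\omega\big(f(\ell-1+\omega)-f(\ell+\omega)\big).
\end{equation}
Summing over $\ell\ge1$ gives the claim.

(c) For $x\ge0$, put $r_\ell=f(\ell)$, $\tilde r_\ell=f_{h_x}(\ell)$ and $g_\ell(x)=r_\ell-\tilde r_\ell$. Then $g=\sum_\ell g_\ell$, and
\[
r_{\ell+1}\le f(\ell+\omega)\le\tilde r_\ell\le r_\ell.
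\]
As a function of $x$, $\tilde r_\ell$ is a maximum of finitely many affine functions. So $g_\ell$ is concave, piecewise linear and non-decreasing, with $g_\ell(0)=0$. Let $g'_\ell$ be its left derivative. We show that for every $x>0$,
\begin{equation}\label{eq:intercept}
\sum_{\ell\ge1}\big(g_\ell(x)-xg_\ell'(x)\big)\le2x.
\end{equation}

Let $h'_-$ and $h'_+$ be the one-sided derivatives of $h$, and put $k_\ell=\ell+h'_-(r_\ell)\ge1$. Subtracting the equations that define $r_\ell$ and $\tilde r_\ell$, and using the concavity of $h$, gives
\[
x\ge\min\{x,\omega\tilde r_\ell\}=h(r_\ell)-h(\tilde r_\ell)+\ell g_\ell(x)\ge k_\ell\,g_\ell(x).
\]
Let $\ell_0$ be the first index with $\omega\tilde r_{\ell_0}\le x$. For $\ell<\ell_0$, the identity $h(\tilde r_\ell)+\ell\tilde r_\ell=b-x$ holds in a neighbourhood of $x$. Since $\tilde r_\ell\ge r_{\ell+1}$,
\[
g_\ell'(x)=\frac1{\ell+h'_+(\tilde r_\ell)}\ge\frac1{k_{\ell+1}}.
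\]
The terms of \eqref{eq:intercept} with $\ell\le\ell_0$ therefore sum to at most
\[
\sum_{\ell<\ell_0}\Big(\frac x{k_\ell}-\frac x{k_{\ell+1}}\Big)+\frac x{k_{\ell_0}}=\frac x{k_1}\le x.
\]
Each term with $\ell>\ell_0$ is at most $f(\ell)-f(\ell+\omega)$. By \eqref{eq:conv}, these terms sum to at most $\omega f(\ell_0+\omega)\le\omega\tilde r_{\ell_0}\le x$. This proves \eqref{eq:intercept}.

All terms of \eqref{eq:intercept} are non-negative by concavity, so we may integrate term by term:
\[
\frac{g(y)}y-\frac{g(z)}z=\int_y^z\sum_{\ell\ge1}\frac{g_\ell(x)-xg'_\ell(x)}{x^2}\,dx\le2\ln\frac zy.\tag*{\qed}
\]

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:const}.}
Here $\mu=2+2\ln(1+b)$ and $\Psi'(n)\ge\min\{1,b/(n+1)\}$.

Suppose first that $b\le12$. The inequality $100\mu\ge54(b+1)$ holds at $b=0$ and at $b=12$, so it holds in between by concavity. Thus $t+1\ge55(b+1)$. Since $m\le b$ and $\ln55>4$,
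\[
\Psi(t)-\Psi(m)\ge b\ln\frac{t+1}{b+1}\ge4b.
\]
Take $\eta=3b$. Then $\lambda t=4b$ and $2\lambda m(t-b)\le8b^2<\eta^2$.

Suppose now that $b>12$. The ratio $b/\mu$ increases with $b$ and exceeds $1.6$ at $b=12$. Hence $m=\mu\le b-1$. Put $\Lambda=b\ln(t/b)$. Since $\xi\ln(1+100/\xi)$ increases with $\xi$,
\[
\Lambda\ge\mu\cdot\frac b\mu\ln\Big(1+\frac{100\mu}b\Big)\ge1.6\ln(63.5)\,\mu>6.6\,m\ge6m+1.
\]
Take $\eta=\Lambda-m-1\ge5m$. Integrating $\Psi'$ over $[m,b-1]$ and $[b-1,t]$ gives
\[
\Psi(t)-\Psi(m)\ge b-1-m+\Lambda=b+\eta=\lambda t.
\]
Using $1-b/t\le\ln(t/b)$, we also have
\[
\lambda(t-b)=(b+\eta)(1-b/t)\le\Lambda+\eta=2\eta+m+1\le2.4\,\eta.
\]
Hence $2\lambda m(t-b)\le4.8\,m\eta<\eta^2$.

In both cases $\lambda$ is smaller than the slope of the chord of $\Psi$ over $[m,t]$, and that slope is at most $1$. The last sentence of the proposition follows from the concavity of $\Psi$. \qed

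\end{document}
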